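\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathcal{T}}
\newcommand{\Hh}{\mathfrak{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Damping of a system of anharmonic oscillators]
{Damping of a system of anharmonic oscillators: \\ a threshold for the generalized dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum-time damping of $N\geq2$ hardening Duffing oscillators with distinct linear frequencies by one bounded force is studied at high energy. An alternative is proved for almost every distribution of the initial energy. If the switching function of the generalized dry friction has only simple zeros, this control is asymptotically the fastest among motions that keep the distribution close to the initial one. If a multiple zero is possible, locking into a nearby resonance saves a fixed fraction of the time predicted by averaging, and the dry friction is not asymptotically optimal. For widely separated cubic coefficients, and outside a set of small measure, the alternative holds with no restriction on the competing motions.
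\end{abstract}

\maketitle

\section*{Introduction}

Ovseevich and Fedorov damp a system of linear oscillators by a feedback which they call the generalized dry friction. It comes from averaging over the phases of the free motion. They studied the flow that it defines \cite{OF}, and proved that for nonresonant frequencies it is asymptotically time-optimal at high energy \cite{FO}. We ask whether this optimality survives when the springs are nonlinear.

In a linear system, absence of resonances is a condition on the parameters. In a nonlinear one the frequencies depend on the amplitudes, so resonant states are dense and the control is free to seek them out. Damping along a resonance can be faster than the average, but the detour takes time. Infinitely many small gains therefore compete with infinitely many small losses.

For hardening Duffing oscillators with distinct linear frequencies, we decide this competition near almost every high-energy direction in the space of amplitudes. The outcome depends only on the zeros of the switching function. If they are simple for all phases, the gains decay faster than any power of the order of the resonance, and no nearby motion asymptotically overtakes the dry friction (Theorem~\ref{th1}). Otherwise every neighborhood contains a resonance that wins, and both the averaged formula for the minimum time and the optimality of the dry friction fail (Theorem~\ref{th2}). If the cubic coefficients are widely separated, local optimality becomes global outside a set of small measure (Theorem~\ref{th3}). The picture resembles the persistence and the destruction of invariant tori in KAM theory.

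\section{Problem statement and background}

Consider the system
\begin{equation}\label{sys}
\dot x_i=y_i,\qquad \dot y_i=-\omega_i^2x_i-a_ix_i^3+u,\qquad |u|\leq1,\qquad i=1,\dots,N.
\end{equation}
Throughout, $N\geq2$, the $\omega_i>0$ are distinct, and the $a_i>0$ are arbitrary. Let $T(X)$ be the minimum time needed to bring the state $X=(x_i,y_i)$ to zero. We describe the energies by the amplitudes
$$
e_i(X)=\left(y_i^2+\omega_i^2x_i^2+\tfrac12a_ix_i^4\right)^{1/2},
$$
which satisfy $|\dot e_i|\leq1$. We write $Q=(0,\infty)^N$, and $C$ denotes positive constants.

\begin{definition}
States $X^n$ with scales $L_n\to\infty$ form a \emph{sequence along} $e$ if $e(X^n)/L_n\to e$. A \emph{limit motion} from $e$ is a locally uniform limit of curves $\tau\mapsto e(X^n(L_n\tau))/L_n$, where $X^n(t)$ are trajectories of (\ref{sys}) issuing from such a sequence.
\end{definition}

These curves are uniformly Lipschitz, so a subsequence always converges.

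With one fast phase, averaging gives the correct minimum time. This was shown for a pendulum by Ovseevich \cite{O}, and for a general class of systems by Bombrun and Pomet \cite{BP}. Several constant frequencies are treated in \cite{FO,Br}. For two variable frequencies, Dell'Elce, Caillau and Pomet \cite{DCP} justify averaging away from resonances and study their crossing numerically. Bounding slow velocities by invariant measures of the fast flow, as we do in Lemma~\ref{window}, is a standard device \cite{AV}. Capture into resonance was proposed as a means of control by Vainchtein and Mezi\'c \cite{VM}. These works do not determine the initial states at which the averaged time is correct for a system such as (\ref{sys}).

We begin with a rough bound, which makes the terminal stage of damping negligible.

\begin{lemma}\label{rough}
$T(X)\leq C(1+|e(X)|)$ for all $X$.
\end{lemma}

\begin{proof}
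We first examine linear relations between free motions. A nonzero solution of $\ddot x+\omega^2x+ax^3=0$, $\omega\geq0$, is a multiple of $\operatorname{cn}(q(t-t_0),m)$, where $q^2(1-2m^2)=\omega^2$. Its lowest poles in the upper half-plane are simple, have alternating residues, lie at height $\beta=K'(m)/q$, and are spaced by the half-period $s=2K(m)/q$. The pair $(\beta,s)$ determines $m$ and $q$, hence $\omega$.

Suppose $\sum w_iy_i\equiv0$ with all $w_i>0$, and discard the oscillators at rest. If any remain, the poles of those with the least $\beta$ must cancel. For distinct $\omega_i$ these oscillators have distinct $s$. Regard their rows of residues as antiperiodic measures on the line. The row with the largest $s$ contains the frequency $\pi/s$ and the others do not, so cancellation is impossible. If instead all $\omega_i=0$, equal $\beta$ means equal $s$, and two rows of poles coincide or are disjoint. Oscillators with the same row have proportional velocities, with amplitudes proportional to $a_i^{-1/2}$. Fix weights $w_i>0$ such that no nonempty sum $\sum\pm w_ia_i^{-1/2}$ vanishes. Then, in both cases, $\sum w_iy_i\not\equiv0$ on every nonzero free motion.

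Let $L^2=\sum w_ie_i^2$ be large. Divide $x_i$ by $L^{1/2}$ and $y_i$ by $L$, and multiply time by $L^{1/2}$. System (\ref{sys}) becomes a small perturbation of the free system with $\omega_i=0$, with force $L^{-3/2}u$. For the free motion $y^0$ of the latter system with the same initial state, analyticity and compactness give $\int_0^1|\sum w_iy_i^0|\geq C^{-1}$. Apply $u=-\sign\sum w_iy_i^0$ on this interval. It takes original time $L^{-1/2}$ and decreases $L$ by at least $C^{-1}L^{-1/2}$. By repetition we reach a fixed compact set in time $CL$.

By LaSalle's principle, as in \cite{JQ}, the feedback $u=-\tanh\sum w_iy_i$ brings every state arbitrarily close to zero. There the system is locally controllable by the Kalman criterion. Hence $T$ is locally bounded, and so bounded on the compact set.
\end{proof}

\section{Control for a system of anharmonic oscillators}

The velocity profile $c$ of a quartic oscillator is defined by
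$$
\xi'=\gamma c,\quad c'=-2\gamma\xi^3,\quad \xi(0)=0,\quad c(0)=1,\qquad
\gamma=\frac2\pi\int_0^1\frac{d\xi}{\sqrt{1-\xi^4}}.
$$
Then $\xi^4+c^2=1$. The function $c$ is even and analytic, decreases strictly on $[0,\pi]$, and satisfies $c(\varphi+\pi)=-c(\varphi)$.

Use the scaling from the last proof with a fixed large $L$, and put $\eps=L^{-3/2}$, $\tau=t/L$. From now on $e$ denotes the amplitudes divided by $L$. Let $\varphi\in\Tor=(\R/2\pi\Z)^N$ be the angle variables, counted from $x_i=0$, $y_i>0$. Over compact subsets of $Q$, system (\ref{sys}) reads
\begin{equation}\label{slow}
\frac{de_i}{d\tau}=\bigl(c(\varphi_i)+o(1)\bigr)u,\qquad
\frac{d\varphi}{d\tau}=\frac{\nu^\eps(e)}{\eps}+O(1).
\end{equation}
As $\eps\to0$, the frequencies $\nu^\eps$ converge in $C^1$ to
$$
\nu_i(e)=\gamma^{-1}(a_i/2)^{1/4}\sqrt{e_i}.
$$

All integrals over tori are taken with respect to the Haar probability measure. Following \cite{OF}, put
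$$
f_p(\varphi)=\sum p_ic(\varphi_i),\qquad \Hh(p)=\int_\Tor|f_p|\,d\varphi.
$$
The norm $\Hh$ is the support function of the body $\Omega$ of averaged velocities. It is symmetric and even in each variable. It is $C^1$ outside zero, because $\{f_p=0\}$ is a null set. Its unit ball is strictly convex, because $f_pf_q\geq0$ forces $p$ and $q$ to be proportional. The dual norm $\rho$, whose unit ball is $\Omega$, therefore has the same properties. The momentum $z=z(e)=\nabla\rho(e)$ satisfies
$$
\Hh(z)=1,\qquad z\cdot e=\rho(e),\qquad \nabla\Hh(z)=e/\rho(e),
$$
and $z\in Q$ for $e\in Q$. The \emph{generalized dry friction} is the steepest descent of $\rho$:
\begin{equation}\label{dry}
u=-\sign\sum z_i(e)\,\frac{y_i}{e_i(X)}.
\end{equation}
Here $\sign0=[-1,1]$ and terms with $e_i=0$ are omitted. Our statements cover all solutions of this differential inclusion. Averaging predicts the motion
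\begin{equation}\label{ray}
e(\tau)=\bigl(1-\tau/\rho(e)\bigr)e,\qquad 0\leq\tau\leq\rho(e),
\end{equation}
and the minimum time $\rho(e)L$.

Let $\Sigma_p=\{f_p=0\}\subset\Tor$. We call the hyperplanes $\sum\pm p_i=0$ \emph{walls}. For $p\in Q$ off the walls, zero is a regular value of $f_p$. Hence $\Hh$ is smooth there, and its Hessian at a vector $w$ is a positive multiple of $\int_{\Sigma_p}f_w^2/|\nabla f_p|$. This is positive unless $w$ is parallel to $p$.

\begin{definition}
For $e\in Q$ put $f=f_{z(e)}$, $\Sigma=\Sigma_{z(e)}$ and $\dot f=\nu(e)\cdot\nabla f$. The vector $e$ is \emph{simple} if $\dot f\neq0$ on $\Sigma$. Equivalently, the switching function $t\mapsto\sum z_ic(\nu_it+\varphi_i)$ has only simple zeros for every $\varphi$.
\end{definition}

\begin{definition}
Put $\sigma=1/(1000N)$. A vector $e\in Q$ is \emph{typical} if $z(e)$ is off the walls, if $e$ is simple or $\dot f$ takes both signs on some component of $\Sigma$, and if for some $C$
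\begin{equation}\label{dio}
|k\cdot\nu(e)|\geq C^{-1}|k|^{-(N-1)-\sigma}\quad\text{for all }k\in\Z^N\setminus\{0\}.
\end{equation}
\end{definition}

\begin{lemma}\label{typical}
Almost every $e\in Q$ is typical. If $e$ is simple, then for some $i$
\begin{equation}\label{dom}
z_i>\sum_{j\neq i}z_j\quad\text{and}\quad z_i\nu_i>\sum_{j\neq i}z_j\nu_j.
\end{equation}
For $N=2$ the converse holds as well, and a typical nonsimple $e$ satisfies $(z_1-z_2)(z_1\nu_1-z_2\nu_2)<0$.
\end{lemma}

\begin{proof}
Condition (\ref{dio}) holds almost everywhere by the Borel--Cantelli lemma. Let $s$ be a vector of signs. On a line parallel to $s$ and missing zero, $\rho$ has only one critical point. Hence $\{e:z(e)\cdot s=0\}$ is null. On a wall $\Sigma$ contains a critical point of $f$, so $e$ is not simple there.

Let $z$ be off the walls. In the variables $t_i=c(\varphi_i)$, the surface $\Sigma$ consists of $2^N$ copies of the convex polytope $\{t\in[-1,1]^N:z\cdot t=0\}$. They are indexed by the signs $s_i$ of $c'(\varphi_i)$, and
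$$
\dot f=2\gamma\sum s_iz_i\nu_i(1-t_i^2)^{3/4}.
$$
Copies differing only in $s_i$ meet where $|t_i|=1$, which is possible exactly when $z_i<\sum_{j\neq i}z_j$. If this holds for all $i$, then $\Sigma$ is connected and $\dot f$ takes both signs.

Otherwise we may assume $z_1>\sum_{j>1}z_j$. There are two components, $s_1=\pm1$. Put
$$
\lambda=\max_{|t_2|,\dots,|t_N|\leq1}
\frac{\sum_{j>1}z_j\nu_j(1-t_j^2)^{3/4}}{z_1\nu_1(1-t_1^2)^{3/4}},
\qquad t_1=-\frac1{z_1}\sum_{j>1}z_jt_j.
$$
Then $e$ is simple exactly when $\lambda<1$, and $\dot f$ changes sign on each component when $\lambda>1$. Taking $t=0$ gives (\ref{dom}). For $N=2$ we have $\lambda=z_2\nu_2/(z_1\nu_1)$.

It remains to show that $\{\lambda=1\}$ is null. By homogeneity, regard $\lambda$ as a function of $z$, with $e=\nabla\Hh(z)$. Increase $z_1$, keeping the other $z_j$ fixed. By convexity $e_1$ does not decrease. For $j>1$,
$$
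e_j=\int c(\varphi_j)\,\Phi\Bigl(\frac1{z_1}\sum_{l>1}z_lc(\varphi_l)\Bigr)d\varphi,
\qquad \Phi(y)=\frac1{\pi\gamma}\int_0^y\frac{dt}{(1-t^2)^{3/4}}.
$$
The Taylor coefficients of $\Phi$ and the moments of $c$ are nonnegative, so $e_j$ does not increase. Thus $\lambda$ decreases strictly, and $\{\lambda=1\}$ is a null cone in the $z$-space. Its image under the smooth map $\Hh\nabla\Hh$ is null too.
\end{proof}

The first inequality in (\ref{dom}) is Lagrange's condition from the problem of mean motion. That problem was linked to switchings of linear systems in \cite{DOM}.

The proof shows that vectors of $Q$ close in direction to a coordinate axis are simple. On the other hand, $e$ is never simple when each oscillator carries at most a fifth of the energy. Indeed, put $\mu=\int|c|=2/(\pi\gamma)=0.76\ldots$ Under (\ref{dom}) the amplitude $e_i$ is the largest one, so $\rho(e)\leq2z_ie_i\leq2e_i/\mu$. Since $\int c^2=2/3$, we also have $\rho(e)^2\geq\frac32|e|^2$. Hence $e_i^2\geq\frac38\mu^2|e|^2>|e|^2/5$.

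\section{Motion under the control}

\subsection{Mean velocities}

For $b\in Q$ let $\Lambda(b)=\{k\in\Z^N:k\cdot\nu(b)=0\}$, and let $\Tor_b\subset\Tor$ be the closure of the line $\R\nu(b)$. Both are constant on rays. Put
$$
H_b(p,\chi)=\int_{\Tor_b}|f_p(\chi+\theta)|\,d\theta.
$$
This is the support function of a symmetric convex compact set $V_b(\chi)$, which depends continuously on $\chi\in\Tor$. If $h_p(k)$ are the Fourier coefficients of $|f_p|$, then $H_b$ has the Fourier series
\begin{equation}\label{series}
H_b(p,\chi)\sim\Hh(p)+\sum_{k\in\Lambda(b)\setminus\{0\}}h_p(k)\exp(ik\cdot\chi).
\end{equation}
For nonresonant $b$ we have $V_b=\Omega$. Uniform approximation of $|f_p|$ by trigonometric polynomials shows that
\begin{equation}\label{close}
\max_{|p|\leq1,\ \chi}|H_b(p,\chi)-\Hh(p)|\to0
\quad\text{as}\quad\inf_{k\in\Lambda(b)\setminus\{0\}}|k|\to\infty,
\end{equation}
at a rate independent of the $a_i$.

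\begin{lemma}\label{window}
Let $I\subset Q$ be a compact segment of the ray through $b$, possibly a point, and let $\eta>0$. There are $\ell>0$ and a neighborhood $O$ of $I$ with the following properties for small $\eps$ and every initial state $(e,\varphi)$ with $e\in O$.

{\rm(a)} The set of mean values of $de/d\tau$ over a time window of length $\eps\ell$, under all controls, is within Hausdorff distance less than $\eta$ of $V_b(\varphi)$.

{\rm(b)} If $H_b(z(b),\chi)>0$ for all $\chi$, the mean value under (\ref{dry}) is within $\eta$ of $-\nabla_pH_b(z(b),\varphi)$.
\end{lemma}

\begin{proof}
For the frozen motion $\varphi+\nu s$, $\nu\in\nu(I)$, the mean velocities form a convex set with support function $\ell^{-1}\int_0^\ell|f_p(\varphi+\nu s)|\,ds$. By unique ergodicity on $\Tor_b$, this tends to $H_b(p,\varphi)$ uniformly in $\varphi$, $\nu$ and $|p|\leq1$. Once $\ell$ is fixed, (\ref{slow}) is as close to a frozen motion as we wish if $O$ and $\eps$ are small. This proves (a).

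Under (\ref{dry}), the same argument shows that the mean velocity $v$ has $z(b)\cdot v$ close to $-H_b(z(b),\varphi)$. By assumption the analytic function $f_{z(b)}$ vanishes only on a null subset of each coset of $\Tor_b$. So $H_b(\cdot,\chi)$ is differentiable at $z(b)$, and $-\nabla_pH_b(z(b),\chi)$ is the only minimum point of $v\mapsto z(b)\cdot v$ on $V_b(\chi)$. Now (b) follows from (a) by compactness.
\end{proof}

Adding up windows, we see that a limit motion with velocity $v$ at $b\in Q$ satisfies
\begin{equation}\label{speed}
|p\cdot v|\leq\max_\chi H_b(p,\chi)\quad\text{for all }p.
\end{equation}
Under (\ref{dry}) and the assumption of (b), the velocity lies in the convex hull of the vectors $-\nabla_pH_b(z(b),\chi)$. Inequality (\ref{speed}) also applies to any subset of the oscillators whose amplitudes are positive.

\subsection{Strength of resonances}

Let $\mathbf n=\nabla f_p/|\nabla f_p|$ be the Gauss map of $\Sigma_p$. Its image and its set of critical values are centrally symmetric, since $f_p$ is even. Write $\hat k=k/|k|$.

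\begin{lemma}\label{fourier}
{\rm(a)} Let $p$ range over a compact subset of $Q$ missing the walls. If $\hat k$ stays at a fixed positive distance from $\mathbf n(\Sigma_p)$, then $|h_p(k)|+|\nabla_ph_p(k)|\leq C_M|k|^{-M}$ for every $M$.

{\rm(b)} Let $z\in Q$ be off the walls and let $\zeta_0\in\mathbf n(\Sigma_z)$ be a regular value. For $p$ near $z$ and $\hat k$ near $\zeta_0$,
\begin{gather}
|\nabla_ph_p(\pm k)|\leq C|k|^{-(N+1)/2},\label{grad}\\
h_z(k)=-|k|^{-(N+3)/2}\Bigl(\sum_jA_j(\hat k)\exp\bigl(\tfrac{i\pi}4s_j-iS_j(k)\bigr)+O(|k|^{-1})\Bigr).\label{phase}
\end{gather}
The sum is finite and nonempty, the $A_j$ are positive and continuous, and the $S_j$ are smooth and homogeneous of degree one. The Hessian $S_j''(\zeta_0)$ has rank $N-1$ and signature $s_j$.
\end{lemma}

\begin{proof}
The functions $|f_p|$ and $\partial|f_p|/\partial p_i$ have the form $g\sign f_p$ with $g$ smooth. Let $J(g)$ be the $k$th Fourier coefficient of this product. Integration by parts gives
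$$
i|k|J(g)=\frac2{(2\pi)^N}\int_{\Sigma_p}g\,(\hat k\cdot\mathbf n)\exp(-ik\cdot\varphi)\,dS+J(\hat k\cdot\nabla g).
$$
We iterate this identity and apply the method of stationary phase \cite[Section 7.7]{H} to the surface integrals. The stationary points are those where $\mathbf n=\pm\hat k$. In (a) there are none.

In (b) there are finitely many, $\varphi_j(\hat k)$, all nondegenerate. So the surface integrals are $O(|k|^{-(N-1)/2})$, which gives (\ref{grad}). For $g=f_z$ the first surface integral vanishes, and the second has amplitude $|\nabla f_z|(\hat k\cdot\mathbf n)^2$, positive at the stationary points. This gives (\ref{phase}) with $S_j(k)=k\cdot\varphi_j(\hat k)$, where $\varphi_j$ is lifted to $\R^N$. Finally, let $B_j$ be the Hessian of $\zeta_0\cdot\varphi$ on $\Sigma_z$ at $\varphi_j(\zeta_0)$. Then $S_j''(\zeta_0)$ annihilates $\zeta_0$ and equals $-B_j^{-1}$ on $\zeta_0^\perp$, which identifies the rank and the signature.
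\end{proof}

\subsection{Motion in the case of simple zeros}

\begin{theorem}\label{th1}
Let $e\in Q$ be typical and simple.

{\rm(a)} Every limit motion from $e$ under the dry friction is given by (\ref{ray}). Thus the dry friction, followed by a maneuver of duration $o(L_n)$, stops any sequence along $e$ in time $(\rho(e)+o(1))L_n$.

{\rm(b)} There is an open cone $K\ni e$ such that no limit motion from $e$ contained in $K\cup\{0\}$ reaches zero before time $\rho(e)$, whatever the controls.
\end{theorem}

\begin{proof}
Normalize $\rho(e)=1$, and put $z=z(e)$,
$$
\vartheta(b)=\Bigl|\frac b{\rho(b)}-e\Bigr|,\qquad W(b)=\frac12\bigl(z\cdot b+\rho(b)\bigr).
$$
Then $\nabla W(b)=(z+z(b))/2$. Smoothness of $\Hh$ and positivity of its Hessian give $\kappa>0$ such that
\begin{equation}\label{margin}
\Hh(\nabla W(b))\leq1-\kappa\vartheta(b)^2
\end{equation}
in a cone $K=\{\vartheta<\vartheta_0\}$. We show that this margin absorbs all resonances.

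Take $\vartheta_0$ small, $b\in K$ and $p\in[z,z(b)]$. Since $e$ is simple, $|\mathbf n\cdot\nu(b)|\geq C^{-1}|\nu(b)|$ on $\Sigma_p$. So Lemma~\ref{fourier}(a) applies to every nonzero $k\in\Lambda(b)$. For such $k$ we also have $|k\cdot\nu(e)|\leq C|k|\vartheta(b)$, and (\ref{dio}) yields $|k|^{-N-\sigma}\leq C\vartheta(b)$. Consequently
\begin{equation}\label{three}
|k|\geq k_*,\qquad |k|^{-N-1}\leq\vartheta(b),\qquad
|h_p(k)|+|\nabla_ph_p(k)|\leq C|k|^{-3N-3},
\end{equation}
where $k_*\to\infty$ as $\vartheta_0\to0$, while $C$ stays fixed. For large $k_*$ it follows that
\begin{equation}\label{sum}
\sum_{k\in\Lambda(b)\setminus\{0\}}\bigl(|h_p(k)|+|\nabla_ph_p(k)|\bigr)
\leq C\vartheta(b)^2\sum_{|k|\geq k_*}|k|^{-N-1}\leq\kappa\vartheta(b)^2.
\end{equation}

By (\ref{series}), (\ref{margin}) and (\ref{sum}), $H_b(\nabla W(b),\chi)\leq1$ in $K$. By (\ref{speed}), $|dW/d\tau|\leq1$ almost everywhere on any limit motion while it is in $K$. Since $W(e)=1$ and $W(0)=0$, this proves (b).

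Next take $p=z(b)$ in (\ref{sum}). We get $H_b(z(b),\chi)\geq1-\kappa\vartheta^2>0$, so Lemma~\ref{window}(b) applies. Hence the velocity of a limit motion under the dry friction satisfies $|v+b/\rho(b)|\leq\kappa\vartheta(b)^2$. Radial motion does not change $\vartheta$, so $|d\vartheta/d\tau|\leq C\vartheta^2/\rho$. Initially $\vartheta=0$. By Gronwall's inequality, $\vartheta=0$ and $v=-e$ until zero is reached. Lemma~\ref{rough} supplies the final maneuver.
\end{proof}

\section{Motion along resonances}

For nonsimple $e$ we have to hold the system in a resonance, and to find a resonance that is worth the detour.

\subsection{Holding a resonance}

Let $e\in Q$ be nonresonant. By (\ref{close}), in a sufficiently narrow open convex cone $K$ with $e\in K\subset Q$, all the sets $V_b(\chi)$ contain one ball $\{|v|\leq2v_0\}$. For $b,b'\in K$ let $d(b,b')$ be the infimum of $t$ such that every sequence along $b$ can be steered to a sequence along $b'$, with the same scales, in time at most $(t+o(1))L_n$. We require the amplitudes to stay in $K$ for large $n$. Clearly $d$ satisfies the triangle inequality.

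\begin{lemma}\label{hold}
{\rm(a)} $d(b,b')\leq|b-b'|/v_0$ and $d(e,b)\leq\rho(e-b)$.

{\rm(b)} Let $r\in K$, $\Lambda(r)=\Z k\neq\{0\}$, and $\alpha r\in V_r(\chi)$ for some $\chi$ and $\alpha>0$. Then $d(tr,t'r)\leq(t-t')/\alpha$ for $0<t'<t$.
\end{lemma}

\begin{proof}
Lemma~\ref{window}(a) allows us to track a reference curve in $O$. Suppose that at the start of a window the error is at most $\eta\eps\ell$, and that $V_b(\varphi)$ contains the $\eta$-ball about the mean velocity of the reference over this window. Then we can aim at the next reference point, and the new error is again at most $\eta\eps\ell$. So the error remains $O(\eps)$ as long as the inclusion holds. With $\eta\leq v_0$, it always holds for references of speed at most $v_0$.

This gives the first inequality in (a) locally, hence along any segment. Near a nonresonant point, where $V_b=\Omega$, any velocity interior to $\Omega$ can be tracked. Thus the Lipschitz function $s\mapsto d(e,e+s(b-e))$ has derivative at most $\rho(b-e)$ at almost all nonresonant points of the segment. The resonant points are countable, because each $k\cdot\nu$ is analytic on the segment and nonzero at $e$. This proves (a).

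In (b), the set $V_r(\varphi)$ depends only on $\psi=k\cdot\varphi\bmod2\pi$. Put $\psi_0=k\cdot\chi$ and fix $0<\alpha'<\alpha$. By symmetry, convexity and continuity, there is $\eta\in(0,v_0]$ such that $V_r(\varphi)$ contains the $2\eta$-ball about $-\alpha'r$ whenever $|\psi-\psi_0|\leq\eta$. Apply Lemma~\ref{window} to $I=[t'r,tr]$. On the surface $k\cdot\nu^\eps=0$ choose a reference curve that tends in $C^1$ to $(t-\alpha'\tau)r$. Its initial point is reached, up to the tracking error, in time $o(1)$.

While this curve is tracked, $k\cdot\nu^\eps(e)=O(\eps)$, so $d\psi/d\tau=O(1)$ by (\ref{slow}). If initially $\psi=\psi_0+o(1)$, tracking can therefore continue for a positive time independent of $\eps$.

The phase can be reset to $\psi_0+o(1)$ in time $o(1)$. Move the reference off the surface by $\eps^{3/4}$ with speed $v_0$, and keep it there. Now $\psi$ rotates with speed of order $\eps^{-1/4}$, so it comes to $\psi_0$ within time $O(\eps^{1/4})$. Then return to the surface, which changes $\psi$ by $O(\eps^{1/2})$. Rounding each stage to whole windows does not affect these estimates. A bounded number of resets suffices for the entire segment, and we let $\alpha'\to\alpha$.
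\end{proof}

\subsection{Existence of strong resonances}

In this subsection $e$ is typical and not simple, $z=z(e)$ and $\nu=\nu(e)$.

\begin{lemma}\label{gauss}
The Gauss map of $\Sigma$ has a regular value $\zeta_0\in\mathbf n(\Sigma)$ orthogonal to $\nu$.
\end{lemma}

\begin{proof}
Let $M=\{f=\dot f=0\}=\mathbf n^{-1}(\nu^\perp)$. Let $M_0$ be the part of $M$ where $d(\dot f|_\Sigma)\neq0$. Write $\xi_i=\xi(\varphi_i)$, $c_i=c(\varphi_i)$. On $M\setminus M_0$ the gradient of $\dot f$ is a multiple of that of $f$. Since $c''=-6\gamma^2\xi^2c$, this means that for some real $\beta$
\begin{equation}\label{sing}
\nu_ic_i=\beta\xi_i\quad\text{whenever }\xi_i\neq0.
\end{equation}
Such indices exist, because $\nabla f\neq0$ on $\Sigma$.

Let $N=2$. On $M$ we have $z_1|c_1|=z_2|c_2|$ and $z_1\nu_1|\xi_1|^3=z_2\nu_2|\xi_2|^3\neq0$. Then (\ref{sing}) gives $z_1\nu_1=z_2\nu_2$ if $\beta=0$, and $z_1/z_2=(\nu_1/\nu_2)^2$ otherwise. Both contradict Lemma~\ref{typical}. So $M=M_0\neq\emptyset$, and any point of $\mathbf n(M)$ will do.

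Let $N\geq3$. Relation (\ref{sing}) and $\xi^4+c^2=1$ give
$$
|\xi_i|^3=Y(\beta^2/\nu_i^2),\qquad Y(t)=\bigl(\sqrt{1+t^2/4}-t/2\bigr)^{3/2}.
$$
Thus $\dot f=0$ becomes $\sum\pm z_i\nu_iY(\beta^2/\nu_i^2)=0$, with a nonempty sum. The function $Y$ is analytic on $\R$ and is not a polynomial, and the $\nu_i$ are distinct. Comparing high Taylor coefficients, we see that no such sum vanishes identically in $\beta$. Hence $M\setminus M_0$ is countable. But $M$ separates a component of $\Sigma$, whose dimension is at least two. So $M_0$ is a nonempty manifold of dimension $N-2$.

The map $\mathbf n$ is not constant on any arc in $\Sigma$. Indeed, on such an arc $1-c_i^2=\beta_it$, where the $\beta_i\geq0$ are constants and $t=|\nabla f|^{4/3}$ is nonconstant. Then $\sum\pm z_i\sqrt{1-\beta_it}=0$ on an interval. Analytic continuation to $t=0$ puts $z$ on a wall.

By the constant rank theorem, the map $\mathbf n|_{M_0}$ into the unit sphere of $\nu^\perp$ has rank $N-2$ somewhere. By Sard's theorem its image contains a regular value $\zeta_0\notin\mathbf n(M\setminus M_0)$. At each preimage of $\zeta_0$ we also have $d(\mathbf n\cdot\nu)\neq0$, so $\mathbf n$ has rank $N-1$ there.
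\end{proof}

The terms of (\ref{phase}) may cancel. This difficulty is familiar from lattice point problems \cite{PS}, and in \cite{DF} the phases are controlled by a random dilation of the surface. Here $\Sigma$ is fixed, so we have to choose $k$ instead. Put $\delta(k)=|\hat k\cdot\nu|$, and let $g(k)$ be the greatest common divisor of the entries of $k$.

\begin{lemma}\label{strong}
There is a sequence of integer vectors $k$ with $|k|\to\infty$, $\hat k\to\zeta_0$ and
$$
\delta(k)^2+\bigl(g(k)/|k|\bigr)^{N+1}=o\bigl(|h_z(k)|\bigr).
$$
\end{lemma}

\begin{proof}
Choose a unit vector $\zeta_1\in\nu^\perp$ such that two of the numbers $q_j=S_j''(\zeta_0)[\zeta_1,\zeta_1]$ are equal only when the corresponding quadratic forms agree on all of $\nu^\perp$.

\emph{Two integer vectors.} By (\ref{dio}), the body $\{|y|\leq P,\ |y\cdot\nu|\leq C^{-1}P^{-(N-1)-\sigma}\}$ contains no nonzero integer point if $C$ is large. Its volume is of order $P^{-\sigma}$. By Minkowski's second theorem \cite[Chapter VIII]{C}, its dilation by $CP^\sigma$ contains $N$ independent integer vectors. Hence for every $y\in\nu^\perp$ there is $k\in\Z^N$ with $|k-y|\leq CP^{1+\sigma}$ and $|k\cdot\nu|\leq CP^{-(N-1)}$. With $R=P^{1+2\sigma}\to\infty$ we obtain integer vectors
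$$
k_0=R^2\zeta_0+o(R),\qquad k_1=R\zeta_1+o(R),\qquad
|k_0\cdot\nu|+|k_1\cdot\nu|\leq CR^{-(N-1)(1-2\sigma)}.
$$
Applying (\ref{dio}) to $k_1/g(k_1)$ gives $g(k_1)\leq CR^{2\sigma}$. The vectors are not parallel for large $R$, since otherwise $|k_0\cdot\nu|\geq C^{-1}R|k_1\cdot\nu|\geq C^{-1}R^{1-(N-1)-\sigma}$.

For fixed positive integers $l,m$ put $k=lk_0+mk_1$. Then $|k|\sim lR^2$, $\hat k\to\zeta_0$ and
$$
\delta(k)^2=O\bigl(R^{-2N-2+4\sigma(N-1)}\bigr)=o(R^{-N-3}).
$$

\emph{Common divisors.} Pass to a sequence of values of $R$ along which each pair $(l,m)$ either has $g(k)\leq R^{1/4}$ eventually or has $g(k)>R^{1/4}$ eventually. Call the pair good in the first case and bad in the second. For a good pair,
$$
\bigl(g(k)/|k|\bigr)^{N+1}=O\bigl(R^{-7(N+1)/4}\bigr)=o(R^{-N-3}),
$$
because $N\geq2$.

The bad pairs have at most twelve different ratios $m/l$. To see this, suppose there are thirteen. Let $\Delta$ be a nonzero $2\times2$ minor of $(k_0,k_1)$, so that $|\Delta|\leq CR^3$. Each $g(k)$ divides $l\Delta$, so the least common multiple of the thirteen divisors is $O(R^3)$. The greatest common divisor of any two of them divides $(lm'-l'm)g(k_1)$, so it is $O(R^{2\sigma})$. A least common multiple is at least the product of the numbers divided by the product of their pairwise greatest common divisors. Here this is at least $C^{-1}R^{13/4-156\sigma}$, a contradiction.

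\emph{Absence of cancellation.} It remains to find a good pair with $|h_z(k)|\geq C^{-1}R^{-N-3}$. By homogeneity and Taylor's formula,
$$
S_j(k)=lS_j(k_0)+m\nabla S_j(k_0)\cdot k_1+\frac{m^2}{2l}q_j+o(1),
$$
the cubic remainder being $O(|k_1|^3/|k_0|^2)=O(1/R)$. Along a subsequence, $\exp(-iS_j(k_0))\to\alpha_j$ and $\exp(-i\nabla S_j(k_0)\cdot k_1)\to\beta_j$. The sum in (\ref{phase}) then tends to
$$
F(l,m)=\sum_jD_j\alpha_j^l\beta_j^m\exp\Bigl(-iq_j\frac{m^2}{2l}\Bigr),
\qquad D_j=A_j(\zeta_0)\exp(i\pi s_j/4).
$$

Suppose $F$ vanishes at every good pair. Fix $t>0$ and $\eta>0$. By recurrence of rotations of a torus, there are arbitrarily large $m$ with all $|\beta_j^m-1|<\eta$, and the set of $l$ with all $|\alpha_j^l-1|<\eta$ has bounded gaps. Choose such $m\to\infty$ and such $l=m^2/(2t)+O(1)$. The positive ratios $m/l$ tend to zero, so these pairs are eventually good. Letting $m\to\infty$ and then $\eta\to0$, we get $\sum D_j\exp(-iq_jt)=0$ for all $t>0$. Therefore $\sum_{q_j=q_1}D_j=0$.

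The forms $S_j''(\zeta_0)$ in this last sum agree on the hyperplane $\nu^\perp$. So their positive indices of inertia differ by at most one. Their ranks are equal, so their signatures take at most two values, differing by two. Thus the nonzero numbers $D_j$ lie on two perpendicular rays, and their sum cannot vanish. Hence $F\neq0$ at some good pair, and (\ref{phase}) gives the required bound.
\end{proof}

\subsection{Motion in the case of multiple zeros}

\begin{theorem}\label{th2}
Let $e\in Q$ be typical and not simple.

{\rm(a)} For every open cone $K\ni e$ there is $T_0<\rho(e)$ such that every sequence along $e$ can be stopped in time at most $T_0L_n$ for large $n$, with all limit motions in $K\cup\{0\}$. In particular, $\limsup T(X^n)/L_n<\rho(e)$.

{\rm(b)} There is a sequence $X^n$ along $e$ with the following property. For each $\tau_0>0$ there is $\delta_0>0$ such that, for large $n$, any control that coincides with the dry friction on $[0,\tau_0L_n]$ needs time at least $T(X^n)+\delta_0L_n$ to stop the system.
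\end{theorem}

\begin{proof}
Normalize $\rho(e)=1$. Replace $K$ by a cone as in Lemma~\ref{hold} whose closure, apart from zero, lies in the given cone. Take $k$ from Lemma~\ref{strong} and put $k'=k/g(k)$. Points $r$ with $\Lambda(r)=\Z k'$ are dense in the cone $k\cdot\nu(r)=0$. We can therefore choose one with
$$
z\cdot r=1,\qquad |r-e|\leq C\delta(k).
$$
For large $k$ it lies in $K$.

Put $D(p,\chi)=H_r(p,\chi)-\Hh(p)$. This function has zero mean in $\chi$. So $\max_\chi D(z,\chi)-D(z,\cdot)$ is nonnegative, and its Fourier coefficients are bounded by its mean. By (\ref{series}) there is $\chi$ with $D(z,\chi)\geq|h_z(k)|$. Summing (\ref{grad}) over the multiples of $k'$, we find that $D(\cdot,\chi)$ has Lipschitz constant at most $C|k'|^{-(N+1)/2}$ in a fixed neighborhood of $z$.

Let $w\cdot r=0$ and $|w|\leq w_0$, where $w_0$ is small and independent of $k$. Such $w$ are uniformly transversal to $z$, so for some $\kappa>0$
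$$
\Hh(z+w)\geq1+w\cdot(e-r)+\kappa|w|^2.
$$
With $\beta=C(\delta(k)+|k'|^{-(N+1)/2})$ we obtain
$$
H_r(z+w,\chi)\geq H_r(z,\chi)-\beta|w|+\kappa|w|^2.
$$
For large $k$ we have $\beta<\kappa w_0$. By convexity, the minimum over all $w\perp r$ is then attained in $|w|\leq w_0$. Consequently
$$
\alpha:=\min_{p\cdot r=1}H_r(p,\chi)\geq1+|h_z(k)|-\frac{\beta^2}{4\kappa}>1
$$
for large $k$, by Lemma~\ref{strong}. Fix such a $k$. Since $H_r$ is the support function of $V_r$, we have $\alpha r\in V_r(\chi)$.

Now go from $e$ to $tr$, and then down the resonant ray. By Lemma~\ref{hold} the total time can be made arbitrarily close to
$$
\rho(e-tr)+t/\alpha=1-t(1-1/\alpha)+o(t),
$$
which is less than one for small $t>0$. More precisely, we pass through $tr,tr/2,\dots,2^{-j_n}tr$, where $j_n\to\infty$ slowly enough, and finish in time $o(L_n)$ by Lemma~\ref{rough}. This proves (a).

For (b), let $\rho_-(b)$ be the infimum of $\liminf T(X^n)/L_n$ over all sequences along $b$. This function is homogeneous of degree one, and $\rho_-(e)<1$ by (a). The reversal $(x,y,t)\mapsto(x,-y,-t)$ preserves (\ref{sys}) and the amplitudes. So by Lemma~\ref{hold}(a), any sequence along $b\in K$ can be reached from some sequence along $b'\in K$ in time $(C|b-b'|+o(1))L_n$. Hence $\rho_-$ is Lipschitz in $K$.

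By a diagonal argument, choose $X^n$ along $e$ with $T(X^n)/L_n\to\rho_-(e)$. Since $e$ is nonresonant, Lemma~\ref{window}(b) gives $e(\tau)=(1-\tau)e+o(\tau)$, uniformly over all limit motions under the dry friction. If this control is used up to time $\tau L_n$, then along any subsequence defining a limit motion, the lower limit of the total time divided by $L_n$ is at least
$$
\tau+\rho_-(e(\tau))=\rho_-(e)+\tau\bigl(1-\rho_-(e)\bigr)+o(\tau).
$$
It remains to fix a small $\tau\leq\tau_0$.
\end{proof}

\section{Comparison with arbitrary controls}

Theorem~\ref{th1} leaves open the possibility that a distant resonance is profitable. For widely separated $a_i$ we can exclude it. Consider the nonempty open cone
$$
\mathcal C=\{e\in Q:\ z_1(e)>z_2(e)+\dots+z_N(e)\},
$$
which depends only on $N$.

\begin{theorem}\label{th3}
For every $\delta>0$ there is $\delta'>0$ with the following property. If $a_{i+1}\leq\delta'a_i$ for $i=1,\dots,N-1$, then for all $e\in Q$ with $|e|\leq1$, outside a set of measure less than $\delta$:

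{\rm(a)} If $e\in\mathcal C$, then $T(X^n)/L_n\to\rho(e)$ for every sequence along $e$. The dry friction, followed by a maneuver of duration $o(L_n)$, stops the system in time $(1+o(1))T(X^n)$.

{\rm(b)} If $e\notin\mathcal C$, both conclusions of Theorem~\ref{th2} hold.
\end{theorem}

\begin{proof}
The boundary of $\mathcal C$ is null, by the proof of Lemma~\ref{typical}. So we may restrict the direction of $e$ to a compact subset of $Q\setminus\partial\mathcal C$. There $\nu_{i+1}/\nu_i\to0$ uniformly as $\delta'\to0$. Thus (\ref{dom}) can hold only with $i=1$, and (b) follows from Theorem~\ref{th2}.

For (a), let $e$ range over a compact set $E\subset\mathcal C\cap\{\rho=1\}$. We use $W$ and $\vartheta$ from the proof of Theorem~\ref{th1}. We also use the following observation. If the amplitudes of some oscillators have bounded ratios, the least order of a resonance among them tends to infinity as $\delta'\to0$. Indeed, if $i$ is the first index with $k_i\neq0$, then $\nu_i\leq\sum_{j>i}|k_j|\nu_j=o(\nu_i)|k|$.

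\emph{Near the ray.} Fix $\vartheta_0>0$, independent of the $a_i$, such that the $2\vartheta_0$-neighborhood of $E$ is relatively compact in $\mathcal C$, and (\ref{margin}) holds uniformly for $e\in E$ and $\vartheta(b)<\vartheta_0$. The momenta $p\in[z(e),z(b)]$ then lie in a compact subset of the cone $\{p\in Q:p_1>\sum_{j>1}p_j\}$. On $\Sigma_p$ the value $|c(\varphi_1)|$ is bounded away from one, so $|\mathbf n_1|\geq C^{-1}$. On the other hand, $|k_1|=o(|k|)$ for $k\in\Lambda(b)$ as $\delta'\to0$. Lemma~\ref{fourier}(a) and the observation give the first and the third inequalities of (\ref{three}), with $C$ fixed and $k_*\to\infty$.

To obtain the second one, discard the rays through those $e\in E$ that lie within $|k|^{-N-1}$ of a cone $\{k\cdot\nu=0\}$ with $|k|\geq k_*$. In the coordinates $\sqrt{e_i}$ these cones are hyperplanes. So the discarded part of the unit ball has measure at most $C\sum_{|k|\geq k_*}|k|^{-N-1}$, which tends to zero. For the remaining $e$ and small $\delta'$, estimate (\ref{sum}) holds. As before, the dry friction follows (\ref{ray}), and $|dW/d\tau|\leq1$ almost everywhere on any limit motion while $\vartheta<\vartheta_0$.

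\emph{Away from the ray.} Resonances of low order occur near the faces of $Q$. We make $W$ insensitive to the small amplitudes. For $b$ in the closed orthant put
$$
\widetilde W(b)=W(\tilde b),\qquad \tilde b_i=\max\bigl(b_i,\eta\rho(b)\bigr).
$$
If $\eta>0$ is small, then $\widetilde W=W$ where $\vartheta<\vartheta_0$, and $\vartheta(\tilde b)\geq\vartheta_0/2$ for all other $b\neq0$. For the latter $b$, strict convexity and compactness show that $p=\nabla W(\tilde b)$ satisfies $\Hh(p)\leq1-\kappa_1$. Here $\kappa_1>0$ is independent of $\eta$ and of the $a_i$.

Let $S=\{i:b_i>\eta\rho(b)\}$, and let $p_S$ be $p$ with the entries outside $S$ replaced by zero. Since $\Hh$ is convex and even in each variable, $\Hh(p_S)\leq\Hh(p)$. At almost every time at which a limit motion is at such a point $b$, we have $d\tilde b_i/d\tau=v_i$ for $i\in S$ and $|d\tilde b_i/d\tau|\leq C\eta$ otherwise. Apply (\ref{speed}), (\ref{close}) and the observation to the oscillators in $S$. For fixed $\eta$ and $\delta'\to0$ we get
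$$
\Bigl|\frac{d\widetilde W}{d\tau}\Bigr|\leq|p_S\cdot v|+C\eta\leq1-\kappa_1+o(1)+C\eta.
$$
Choose first $\eta$ and then $\delta'$ so that this is at most one.

Thus $|d\widetilde W/d\tau|\leq1$ almost everywhere on every limit motion. Since $\widetilde W(e)=1$ and $\widetilde W(0)=0$, no limit motion from $e$ reaches zero before time one. Hence $\liminf T(X^n)/L_n\geq1$. The dry friction together with Lemma~\ref{rough} attains this bound.
\end{proof}

\section*{Conclusion}

For linear oscillators, nonresonance is enough to make the generalized dry friction asymptotically optimal. For system (\ref{sys}) even Diophantine frequencies are not enough. At almost every $e$, the averaged motion is locally the fastest exactly when the switching function has no multiple zeros. This requires one oscillator to dominate the others. In particular, the averaged formula for the minimum time fails for almost every distribution in which no oscillator carries more than a fifth of the energy.

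Two questions remain. Global optimality has been proved only for widely separated cubic coefficients and outside a set of small measure. For nonsimple $e$ we have shown that the time $\rho(e)L_n$ is too long, but we have not found the true asymptotics or a feedback that attains it.

\begin{thebibliography}{99}

\bibitem{OF} A. Ovseevich, A. Fedorov, \emph{Damping of a system of linear oscillators using the generalized dry friction}, arXiv:1508.07775.

\bibitem{FO} A. Fedorov, A. Ovseevich, \emph{Asymptotic control theory for a system of linear oscillators}, Moscow Math. J. 16 (2016); arXiv:1308.6090.

\bibitem{O} A. Ovseevich, \emph{Complexity of the minimum-time damping of a physical pendulum}, SIAM J. Control Optim. 52 (2014); arXiv:1311.5729.

\bibitem{BP} A. Bombrun, J.-B. Pomet, \emph{The averaged control system of fast oscillating control systems}, SIAM J. Control Optim. 51 (2013); arXiv:1112.0983.

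\bibitem{Br} I. Bright, \emph{Tight bounds for averaging multi-frequency differential inclusions, applied to control systems}, arXiv:1402.6750.

\bibitem{DCP} L. Dell'Elce, J.-B. Caillau, J.-B. Pomet, \emph{Considerations on two-phase averaging of time-optimal control systems}, hal-01793704.

\bibitem{AV} Z. Artstein, A. Vigodner, \emph{Singularly perturbed ordinary differential equations with dynamic limits}, Proc. Roy. Soc. Edinburgh Sect. A 126 (1996).

\bibitem{VM} D. Vainchtein, I. Mezi\'c, \emph{Capture into resonance: a method for efficient control}, Phys. Rev. Lett. 93 (2004), 084301.

\bibitem{JQ} V. Jurdjevic, J. P. Quinn, \emph{Controllability and stability}, J. Differential Equations 28 (1978).

\bibitem{DOM} O. Dalin, A. Ovseevich, M. Margaliot, \emph{On the asymptotic switching density in time-optimal control of linear systems}, arXiv:2609.07431.

\bibitem{H} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

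\bibitem{PS} L. Parnovski, A. V. Sobolev, \emph{On the Bethe--Sommerfeld conjecture for the polyharmonic operator}, Duke Math. J. 107 (2001).

\bibitem{DF} D. Dolgopyat, B. Fayad, \emph{Deviations of ergodic sums for toral translations I. Convex bodies}, Geom. Funct. Anal. 24 (2014); arXiv:1206.4853.

\bibitem{C} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\end{thebibliography}

\end{document}
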